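# A Nuclear-Norm Communication Bound for Distributed Learning with Feature Partitioned Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—When the columns of an $n\times d$ data matrix $\mathbf X$ are spread over several machines, an exact gradient costs each machine $n$ numbers. The lazy scheme of Zhang, Geng, Xu and Lai has a guarantee of $O(\kappa\log(1/\epsilon))$ such exchanges, where $\kappa$ is the condition number. We study convex losses of a linear predictor with 1-Lipschitz derivatives, a convex penalty that separates over the machines, and an objective with quadratic growth constant $\mu$. The machines know the losses and the problem constants, and share random bits. We give a protocol that reaches accuracy $\epsilon$ with probability 0.99, using $\tilde O(n+\|\mathbf X\|_*/\sqrt\mu)$ bits per machine and $\tilde O(\sqrt\kappa)$ rounds. Here $\|\cdot\|_*$ is the nuclear norm. The cost is at most $\tilde O(n+d\sqrt\kappa)$, so the sample size is no longer multiplied by a power of $\kappa$. No lower bound on the curvature of the losses is needed.**

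***Index Terms*—Distributed learning, Feature partition, Bit complexity, Acceleration, Sketching**

## I. Introduction

In the feature partition scenario, each machine stores some columns of the data matrix and the matching block of the parameter $\beta$ [1], [2]. Every block of the gradient depends on the margin vector $\mathbf X\beta\in\mathbb R^n$, to which all machines contribute. Zhang, Geng, Xu and Lai [1] reuse an old gradient while the iterate stays near the point where it was computed. Their Propositions 1 and 2 give linear convergence with $O(\kappa\log(1/\epsilon))$ exact updates. This is $\tilde O(n\kappa)$ numbers per machine, as for the proximal gradient method.

Other methods do better. Acceleration [3] gives $\tilde O(n\sqrt\kappa)$. Its number of rounds is optimal among span-type methods for feature partitioned data [4], and the exact optimal rate for composite span methods is now known [5]. Sampling reduces the traffic further, since one margin costs one number per machine. Accelerated variance reduction [6], adapted to partitioned features in [7], yields $\tilde O(n+\sqrt n\|\mathbf X\|_F/\sqrt\mu)$. For a strongly convex penalty, dual coordinate descent with nonuniform sampling [8] yields
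$$\tilde O\Big(n+\sum_{j=1}^n\|\mathbf x_j\|/\sqrt\mu\Big),\tag{1}$$
where $\mathbf x_j$ are the rows of $\mathbf X$. This is the best published bound we know in these parameters for general smooth losses.

More is known for quadratic or nearly quadratic losses. Sketching and leverage score sampling replace the $n$ rows by $\tilde O(d)$ rows, provided the loss curvature is bounded both above and below [9], [10]. For quadratic objectives, Yue et al. [11] obtain a cost governed by the trace of the square root of the Hessian. Applied to the dual of ridge regression, their bound has the same form as ours. These results do not give such a bound for logistic, Huber or squared hinge losses, whose curvature can be arbitrarily small. The regression protocols of [12], [13], for other partition models, have a term of order at least $d^2$.

We prove the bound $\tilde O(n+\|\mathbf X\|_*/\sqrt\mu)$ for all smooth convex losses of the margins and all separable convex penalties, under quadratic growth and with shared randomness. Since
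$$\|\mathbf X\|_*\le\sum_j\|\mathbf x_j\|\le\sqrt n\|\mathbf X\|_F,\qquad \|\mathbf X\|_*\le\sqrt d\,\|\mathbf X\|_F,$$
it is never worse than (1), up to logarithms. For rows of equal norm, its second term is smaller by a factor of at least $\sqrt{n/d}$. The hidden logarithmic factors are large, so the improvement is asymptotic.

The main idea is an accelerated method whose iterates move little on every dyadic time scale at once. This makes the margins cheap to track, and it makes the tracking errors largely cancel. Several ingredients are borrowed. Pulling the query toward an old iterate comes from Katyusha [6], and nested gradient differences from [14]. Tracking coordinates at their local scale by heavy hitters is a technique of interior point methods [15], [16]. The smoothing is the log-Laplace transform behind the entropic barrier [17], and shared Gaussian sketches are used as in [11].

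Section II gives the model and the protocol. Section III contains the guarantees and their proofs. Section IV works out examples, and Section V concludes.

## II. Algorithm

Machine $i\in\{1,\dots,m\}$ stores a column block $\mathbf X^{[i]}$ and must output the block $\beta^{[i]}$ of an approximate solution of
$$\min_{\beta\in\mathbb R^d}\ \varphi(\beta):=\sum_{j=1}^n\ell_j(\mathbf x_j^T\beta)+\mathcal R(\beta).\tag{2}$$

**Assumption 1.** *Each $\ell_j:\mathbb R\to\mathbb R$ is convex, and $\ell_j'$ is 1-Lipschitz.*

**Assumption 2.** *$\mathcal R(\beta)=\sum_i\mathcal R_i(\beta^{[i]})$, where $\mathcal R_i$ is closed, proper, convex and known to machine $i$.*

**Assumption 3.** *There is a minimizer $\beta^*$, with value $\varphi^*$, such that $\varphi(0)-\varphi^*\le\Delta_0$ and*
$$\varphi(\beta)-\varphi^*\ge\tfrac\mu2\|\beta-\beta^*\|^2\quad\text{whenever }\varphi(\beta)-\varphi^*\le\Delta_0 .$$

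**Remark 1.** Other Lipschitz constants can be absorbed by scaling the rows. Assumption 1 specializes the smoothness condition of [1] to losses of margins, with $\mathbf M=\mathbf X^T\mathbf X$, and covers the squared and logistic losses considered there. The growth condition in Assumption 3 follows from strong convexity of either term in (2). We allow $d>n$.

As in [1], all machines know the losses, including the labels. They also know $\mu>0$, $\Delta_0$, the accuracy $\epsilon\in(0,\Delta_0)$, and bounds
$$L\ge\max\{\|\mathbf X\|^2,\mu\},\qquad N\ge\max\{\|\mathbf X\|_*,\sqrt L\}.$$
One may always take $N=\sqrt L\min\{n,d\}$. Put
$$\kappa=L/\mu,\qquad\Lambda=\log\Big(2+\frac{mnN\Delta_0}{\sqrt\mu\,\epsilon}\Big).$$
The notation $\tilde O$ hides a fixed power of $\Lambda$.

In one *round*, the machines send vectors to a hub, which returns their sum. Transmitted numbers are rounded to multiples of $2^{-\lceil C_2\Lambda\rceil}$, and we count their bits. Local computation is exact and free, and randomness is shared. Here $C_0\ll C_1\ll C_2$ are large absolute constants.

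### A. Epochs and smoothing

Let $H$ be the least positive integer with $2^H-1\ge16H\sqrt\kappa$. Set
$$T=2^H,\quad a=\frac{8H}{T-1},\quad\lambda=2La^2,\quad\delta=\frac1{C_1\Lambda^5},\quad Q=C_1n\Lambda+\frac N{\sqrt\mu}.$$
Then $H=O(\log2\kappa)=O(\Lambda)$, $T=O(H\sqrt\kappa)$, $H\delta\le1/2$ and $\Omega(\mu)\le\lambda\le\mu/2$.

The protocol starts at $0$ and runs $\lceil\log_2(\Delta_0/\epsilon)\rceil$ epochs. Each epoch receives a point with objective gap at most $\Delta$, where $\Delta=\Delta_0,\Delta_0/2,\dots$, and halves this bound.

Within an epoch we change units. With $\eta=\Delta/Q$, we use the variable $\beta/\sqrt\eta$, the losses $\ell_j(\sqrt\eta\,\cdot)/\eta$ and the penalty $\mathcal R(\sqrt\eta\,\cdot)/\eta$. This preserves the assumptions with the same $\mathbf X$ and $\mu$. In these units, which we use throughout the epoch, the starting point has gap at most $Q$ and the origin has gap at most $Q\Delta_0/\epsilon$.

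Put $\theta=\epsilon/(400\kappa\Delta_0)$ and $\tilde\ell_j(u)=\ell_j(u)+\theta u^2/2$. With $\tilde\ell_j^*$ the convex conjugate, define
$$f_j(u)=\log\int_{\mathbb R}e^{pu-\tilde\ell_j^*(p)}dp,\qquad s_j(u)=f_j''(u)^{-1/2}.$$
The number $s_j(u)$ is the distance over which $f_j$ is nearly quadratic. The epoch works with $F=f+\mathcal R$, where $f(\beta)=\sum_jf_j(\mathbf x_j^T\beta)$.

### B. Sketching a change in the margins

Algorithm 1 acts on a vector $b\in\mathbb R^n$ that is a sum of local vectors, so that each linear measurement of $b$ costs one number per machine. It uses CountSketch [18]. With parameter $k$, CountSketch takes $O(k\log(n/p))$ random linear measurements. With probability at least $1-p$, it returns $\tilde b$ satisfying
$$\|\tilde b-b\|_\infty\le\|b_{-k}\|/\sqrt k,$$
where $b_{-k}$ is $b$ without its $k$ largest entries in magnitude. We take $p=e^{-C_0\Lambda}$. All Gaussian matrices below are fresh, with independent standard entries.

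**Algorithm 1** Sketch$(b)$

1. **for** $k=1,2,4,\dots$ **do**
2. &emsp; Obtain $\tilde b$ from CountSketch with parameter $576k$. Let $J=\{j:|\tilde b_j|\ge3\delta/4\}$, and let $b'$ be $b$ with the entries in $J$ set to zero.
3. &emsp; Compute $Z=\|G_0b'\|^2/r_0$, where $G_0$ is Gaussian with $r_0=\lceil C_0\Lambda\rceil$ rows.
4. &emsp; **if** $|J|\le4k$ and $Z\le2k\delta^2$, leave the loop.
5. Draw a Gaussian $G$ with $r=\lceil C_0k\Lambda/\delta^2\rceil$ rows, and compute $Gb'$.
6. **return** $J$ and $\hat b=G^T(Gb')/r$.

### C. One epoch

For $1\le t<T$, let $2^{v(t)}$ be the largest power of two dividing $t$, and put
$$I_t=\{t-2^i:0\le i\le v(t)\},\qquad t^-=t-2^{v(t)}.$$

**Algorithm 2** Accelerated epoch with dyadic anchors

1. Let $\beta_0=z_0$ be the starting point.
2. **for** $t=1,\dots,T-1$ **do**
3. &emsp; $\bar z_t=|I_t|^{-1}\sum_{k\in I_t}z_k$ and $w_t=\big(\sum_{k\in I_t}\beta_k+a\bar z_t\big)/(|I_t|+a)$.
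4. &emsp; **if** $t$ is a power of two, set $J_t=\{1,\dots,n\}$. ▷ exact update
5. &emsp; **else** $(J_t,\hat b_t)=\text{Sketch}(b_t)$, where $b_{t,j}=\mathbf x_j^T(w_t-w_{t^-})/s_{t^-,j}$.
6. &emsp; For $j\in J_t$, obtain the rounded value $\bar u_{t,j}$ of $\mathbf x_j^Tw_t$. Set $s_{t,j}=s_j(\bar u_{t,j})$ and $p_{t,j}=f_j'(\bar u_{t,j})$.
7. &emsp; For $j\notin J_t$, copy $\bar u_{t,j}$ and $s_{t,j}$ from time $t^-$. Set $p_{t,j}=p_{t^-,j}+\hat b_{t,j}/s_{t,j}$.
8. &emsp; $z_t=\arg\min_z\ a\langle\mathbf X^Tp_t,z\rangle+a\mathcal R(z)+\lambda\sum_{k\in I_t}\|z-z_k\|^2$.
9. &emsp; $\beta_t=\big(\sum_{k\in I_t}\beta_k+az_t\big)/(|I_t|+a)$.
10. **return** $\bar\beta=\frac1{T-1}\sum_{t=1}^{T-1}\beta_t$.

Only Lines 5 and 6 communicate. Every machine can then form the same vector $p_t$, and Lines 3, 8 and 9 split over the blocks by Assumption 2. With $I_t=\{t-1\}$, those three lines would be a standard accelerated step [3]. The additional anchors control the displacement over every dyadic interval.

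## III. Performance Analysis

The following two propositions hold under Assumptions 1–3 in the model of Section II, on a common event of probability at least 0.99. They are stated in the original units.

**Proposition 1.** *The output $\beta^{(k)}$ of each epoch $k$ satisfies*
$$\varphi(\beta^{(k)})-\varphi^*\le2^{-k}\Delta_0,\qquad\|\beta^{(k)}-\beta^*\|^2\le2^{1-k}\Delta_0/\mu .$$
*Hence accuracy $\epsilon$ is reached in $O(\sqrt\kappa\log(2\kappa)\log(2\Delta_0/\epsilon))$ iterations.*

**Proposition 2.** *The protocol makes $O(\log(2\kappa)\log(2\Delta_0/\epsilon))$ exact updates and uses $\tilde O(\sqrt\kappa)$ rounds. Over all iterations, each machine sends and receives*
$$\tilde O\big(n+N/\sqrt\mu\big)\ \text{bits}.$$
*In particular, $\tilde O(n+\min\{n,d\}\sqrt\kappa)$ bits suffice.*

In the proofs, $\lesssim$ hides constants independent of $C_1$ and $C_2$. "With high probability" means with failure probability at most $e^{-c\Lambda}$, for a large constant $c$ fixed before $C_0$. There are $e^{O(\Lambda)}$ iterations, so a union bound over all of them is possible.

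### A. Three lemmas

Let $D(\beta;w)=f(\beta)-f(w)-\langle\nabla f(w),\beta-w\rangle$, and let $D_j(\beta;w)$ be the contribution of sample $j$. With $g_j(u)=\int_0^udu'/s_j(u')$, define a pseudometric $\rho$ by
$$\rho(\beta,w)^2=\sum_j\min\{1,|g_j(\mathbf x_j^T\beta)-g_j(\mathbf x_j^Tw)|^2\}.$$

**Lemma 1.**

*(a) $F\ge\varphi-Q/50$ everywhere, and $F\le\varphi+Q/50$ at $\beta_0$ and $\beta^*$.*

*(b) $0<f_j''\le2$, and $s_j$ is 1-Lipschitz. In particular, $D(\beta;w)\le L\|\beta-w\|^2$.*

*(c) Put $h_j=|\mathbf x_j^T(\beta-w)|/s_j(\mathbf x_j^Tw)$. Then $D_j(\beta;w)\ge\frac14\min\{h_j,h_j^2\}$, and*
$$\tfrac14\sum_j\min\{1,h_j^2\}\le\rho(\beta,w)^2\le16D(\beta;w).$$

*Proof.* The function $\tilde\ell_j^*$ is $\frac12$-strongly convex and $\frac1\theta$-smooth. Comparison with Gaussian integrals centered at the maximizer of the exponent gives
$$\tfrac12\log(2\pi\theta)\le f_j-\tilde\ell_j\le\tfrac12\log(4\pi).$$
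The total error over the $n$ samples is $O(n\Lambda)$, hence at most $Q/100$. By Assumption 3, both $\beta_0$ and $\beta^*$ have squared norm at most $8Q\Delta_0/(\epsilon\mu)$. So $\theta\|\mathbf X\beta\|^2/2\le Q/100$ at these points, which proves (a).

The derivatives $f_j''(u)$ and $f_j'''(u)$ are the variance and the third central moment of the density proportional to $e^{pu-\tilde\ell_j^*(p)}$. This density is $\frac12$-strongly log-concave, so its variance is at most 2 [19]. A centered log-concave variable $Y$ satisfies $|\mathbb EY^3|\le2(\mathbb EY^2)^{3/2}$ [17]. Hence $|s_j'|\le1$, which proves (b).

By (b), $f_j''(u+x)\ge(s_j(u)+|x|)^{-2}$. Integrating twice gives
$$D_j\ge h_j-\log(1+h_j)\ge\tfrac14\min\{h_j,h_j^2\}.$$
The increment of $g_j$ is at least $\log(1+h_j)$ in magnitude, and at most $2h_j$ if $h_j\le1/2$. After truncation at 1, it is therefore within a factor 2 of $\min\{1,h_j\}$. This proves (c). ∎

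**Lemma 2.** *With high probability, Algorithm 1 has the following properties.*

*(a) $|b_j|\le\delta$ for $j\notin J$, and $|b_j|\ge\delta/2$ for $j\in J$.*

*(b) The loop ends with $k\le2K$, where $K=1+\sum_j\min\{1,b_j^2/\delta^2\}$.*

*(c) $\hat b-b'=\sigma\gamma+\zeta$, with $0\le\sigma\le\delta^2$, $\|\zeta\|\le\delta^2$ and $\|\gamma\|_\infty\lesssim\sqrt\Lambda$.*

*Here $\gamma$ is a standard Gaussian vector independent of everything before Line 5.*

*Proof.* With high probability, for every tested $k\le2K\le2n+2$, CountSketch succeeds and $|Z-\|b'\|^2|\le(\|b'\|^2+\delta^2)/4$.

If $K\le9k$, then $\|b_{-576k}\|\le3\delta\sqrt k$. Thus $\|\tilde b-b\|_\infty\le\delta/4$, including rounding, and (a) holds for this $k$. If $k\ge K$, then (a) gives $|J|\le4k$ and $\|b'\|^2\le k\delta^2$, so the test passes. Conversely, a passed test gives $\|b'\|^2\le4k\delta^2$ and $K\le1+4k+4k\le9k$. This proves (a) and (b).

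Part (c) is immediate if $b'=0$. Otherwise put $\xi=b'/\|b'\|$ and $h=G\xi$. Gaussian orthogonal decomposition gives
$$G^Th=\|h\|^2\xi+\|h\|(\gamma-\langle\gamma,\xi\rangle\xi),$$
where $\gamma$ is standard Gaussian and independent of $h$. Before rounding, therefore,
$$\hat b-b'=\sigma\gamma+\Big[\|b'\|\Big(\frac{\|h\|^2}r-1\Big)-\sigma\langle\gamma,\xi\rangle\Big]\xi,\qquad\sigma=\frac{\|b'\|\|h\|}r.$$
With high probability, $|\|h\|^2/r-1|\lesssim\sqrt{\Lambda/r}$ and $|\langle\gamma,\xi\rangle|+\|\gamma\|_\infty\lesssim\sqrt\Lambda$, with constants depending only on $c$. For large $C_0$, both $\sigma$ and the bracket are at most $\delta^2/2$ in magnitude. The entries of $G$ are polynomially bounded in $e^\Lambda$ and $1/\delta$ with high probability, so rounding adds at most $\delta^2/2$ in norm for large $C_2$. ∎

Let $\operatorname{clip}$ truncate each coordinate to $[-1,1]$. The next lemma is where the nuclear norm enters.

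**Lemma 3.** *Fix $\omega>0$, a matrix $B\in\mathbb R^{n\times d}$ with $\|B\|_*\le2N$, and a subspace $V$ with $\dim V\le3H$. With high probability, a standard Gaussian $\gamma$ satisfies, for all $h\in\mathbb R^d$,*
$$|\langle\gamma,\operatorname{clip}(Bh)\rangle|\lesssim\Lambda\Big(1+\frac N{\sqrt\omega}+\|\operatorname{clip}(Bh)\|^2+\omega\operatorname{dist}(h,V)^2\Big).$$

*Proof.* For $S\subseteq\{1,\dots,n\}$, let $B_S$ be $B$ with the rows in $S$ set to zero. Put
$$\|h\|_S^2=\|B_Sh\|^2+\omega\operatorname{dist}(h,V)^2,\qquad Z_S=\sup_{\|h\|_S\le1}\langle\gamma,B_Sh\rangle .$$
Let $\Pi$ project onto the span of $B_SV$ and the left singular vectors of $B_S$ whose singular values exceed $\sqrt\omega$. Its rank is at most $3H+2N/\sqrt\omega$, and $\|(I-\Pi)B_S\|_F^2\le2N\sqrt\omega$. Since $(I-\Pi)B_S$ vanishes on $V$,
$$Z_S\le\|\Pi\gamma\|+\omega^{-1/2}\|B_S^T(I-\Pi)\gamma\|.$$
Hence $(\mathbb EZ_S)^2\lesssim H+N/\sqrt\omega$.

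The variable $Z_S$ is 1-Lipschitz in $\gamma$, and there are at most $n^k$ sets of size $k$. Gaussian concentration and a union bound give, simultaneously for all $S$,
$$Z_S^2\lesssim N/\sqrt\omega+(|S|+1)\Lambda.$$
Given $h$, take $S=\{j:|(Bh)_j|>1\}$. Then $|S|+\|B_Sh\|^2=\|\operatorname{clip}(Bh)\|^2$, and
$$|\langle\gamma,\operatorname{clip}(Bh)\rangle|\le Z_S^2+\|h\|_S^2+|S|\,\|\gamma\|_\infty .$$
The bound $\|\gamma\|_\infty\lesssim\sqrt\Lambda$ completes the proof. ∎

For the call of Algorithm 1 at time $\tau$, we apply Lemma 3 to its vector $\gamma_\tau$ with the following choices:

- $B$ has rows $\mathbf x_j^T/s_{\tau^-,j}$ for $j\notin J_\tau$, and zero rows otherwise.
- $V=V_\tau$ is spanned by $\beta^*-w_\tau$ and the vectors $\beta_k-w_\tau$, $z_k-w_\tau$ for $k\in I_\tau$.
- $\omega=\omega_\tau=L/4^{v(\tau)}$.

These are fixed before $\gamma_\tau$ is drawn, and $\|B\|_*\le2N$ because $s_j\ge1/\sqrt2$. From now on we work on the event, of probability at least 0.99, that Lemmas 2 and 3 hold in every call. The remaining argument is deterministic.

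### B. The energy inequality

Write $u_{t,j}=\mathbf x_j^Tw_t$ and $e_{t,j}=p_{t,j}-f_j'(u_{t,j})$. Define
$$E_t=\sum_{k\in I_t}\Big[D(\beta_k;w_t)+\frac\lambda2\|z_t-z_k\|^2\Big]+aD(\beta^*;w_t),$$
$$\mathcal E=\sum_{t=1}^{T-1}E_t,\qquad\mathrm{Err}=\sum_{t=1}^{T-1}a\langle e_t,\mathbf X(z_t-\beta^*)\rangle .$$

**Lemma 4.** $8H(\varphi(\bar\beta)-\varphi^*)+\mathcal E\le2.4\,HQ+|\mathrm{Err}|$.

*Proof.* Since $\beta_t-w_t=a(z_t-\bar z_t)/(|I_t|+a)$, Lemma 1(b) gives
$$(|I_t|+a)D(\beta_t;w_t)\le\frac\lambda2\sum_{k\in I_t}\|z_t-z_k\|^2.\tag{3}$$
Expand $f$ at $w_t$, and use Line 9 and the convexity of $\mathcal R$:
$$\begin{aligned}(|I_t|+a)[F(\beta_t)-D(\beta_t;w_t)]\le{}&\sum_{k\in I_t}[F(\beta_k)-D(\beta_k;w_t)]+a[F(\beta^*)-D(\beta^*;w_t)]\\&+a[\langle\nabla f(w_t),z_t-\beta^*\rangle+\mathcal R(z_t)-\mathcal R(\beta^*)].\end{aligned}$$
We have $\nabla f(w_t)=\mathbf X^T(p_t-e_t)$. By optimality in Line 8, the second line is at most
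$$\lambda\sum_{k\in I_t}\big(\|z_k-\beta^*\|^2-\|z_t-\beta^*\|^2-\|z_t-z_k\|^2\big)-a\langle e_t,\mathbf X(z_t-\beta^*)\rangle .$$
Put $\Psi_t=F(\beta_t)-F(\beta^*)+\lambda\|z_t-\beta^*\|^2$. Together with (3), this gives
$$\sum_{k\in I_t}(\Psi_t-\Psi_k)+a(F(\beta_t)-F(\beta^*))+E_t\le-a\langle e_t,\mathbf X(z_t-\beta^*)\rangle .$$
Sum over $t$. For each lag $2^i$, $0\le i<H$, the first terms telescope to $\Psi_{T-2^i}-\Psi_0$.

By Lemma 1(a), $F(\beta)-F(\beta^*)\ge\varphi(\beta)-\varphi^*-Q/25$ for every $\beta$. In particular $\Psi_t\ge-Q/25$. Also $\Psi_0\le2Q+Q/25$, by Assumption 3 and $\lambda\le\mu/2$. The claim follows from $a(T-1)=8H$ and the convexity of $\varphi$. ∎

### C. The gradient errors

Regard $t^-$ as the parent of $t$. The descendants of $\tau\ge1$, including $\tau$ itself, form the window
$$W_\tau=\{\tau,\dots,\tau+2^{v(\tau)}-1\}.$$
Two windows are nested or disjoint. Each $t\ge1$ lies in at most $H$ windows and has at most $H$ children. With $E_0=0$, put $\mathcal E_\tau=E_{\tau^-}+\sum_{t\in W_\tau}E_t$. Then
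$$\sum_\tau\mathcal E_\tau\le2H\mathcal E.\tag{4}$$

**Lemma 5.** $|\mathrm{Err}|\lesssim\delta\Lambda^5(\mathcal E+N/\sqrt\mu)$.

*Proof.* **Step 1: movement within a window.** Lemma 1(c) and (3) give $\rho(\beta_k,w_t)\le4\sqrt{E_t}$ for $k\in I_t\cup\{t\}$. For $t\in W_\tau$, follow the chain $\beta_t,w_t,\beta_{t^-},w_{t^-},\dots,w_\tau$. The Cauchy–Schwarz inequality yields
$$\rho(\beta_t,w_\tau)^2+\rho(w_t,w_\tau)^2\lesssim H\mathcal E_\tau .\tag{5}$$
Consequently $\rho(\beta^*,w_\tau)^2\lesssim D(\beta^*;w_t)+H\mathcal E_\tau$. Multiply by $a$ and sum over $t\in W_\tau$. Since $a|W_\tau|\le8H$,
$$a|W_\tau|\,\rho(\beta^*,w_\tau)^2\lesssim H^2\mathcal E_\tau.\tag{6}$$

The chain of parents also gives $\|z_t-z_{\tau^-}\|^2\le2H\mathcal E_\tau/\lambda$ for $t\in W_\tau$. Let $d_\tau$ be the distance to the affine space $w_\tau+V_\tau$. It vanishes at $z_{\tau^-}$, at $\beta^*$, and at $\beta_k$ for $k\in I_\tau$. By Line 9,
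$$d_\tau(\beta_t)\le\max_{k\in I_t}d_\tau(\beta_k)+a\,d_\tau(z_t).$$
Since $I_t\subseteq W_\tau$ for $t\in W_\tau\setminus\{\tau\}$, induction gives
$$\omega_\tau d_\tau(\beta_t)^2\le\omega_\tau a^24^{v(\tau)}\,\frac{2H\mathcal E_\tau}\lambda=H\mathcal E_\tau\qquad(t\in W_\tau).\tag{7}$$

**Step 2: telescoping.** For a function $\psi$ on $\mathbb R^d$, define
$$\mathcal D_t\psi=\sum_{k\in I_t}[\psi(\beta_t)-\psi(\beta_k)]+a[\psi(\beta_t)-\psi(\beta^*)].$$
If $\psi$ is affine, Line 9 gives $\mathcal D_t\psi=a[\psi(z_t)-\psi(\beta^*)]$. For any $\psi$, with $v=v(\tau)$,
$$\sum_{t\in W_\tau}\mathcal D_t\psi=\sum_{i=0}^v[\psi(\beta_{\tau+2^v-2^i})-\psi(\beta_{\tau-2^i})]+a\sum_{t\in W_\tau}[\psi(\beta_t)-\psi(\beta^*)].$$
Write the right side as $\int\psi\,d\pi_\tau$. The signed measure $\pi_\tau$ has total mass zero and total variation at most $18H$. By Step 1,
$$\int\big[\rho(\beta,w_\tau)^2+\omega_\tau d_\tau(\beta)^2\big]\,d|\pi_\tau|(\beta)\lesssim H^2\mathcal E_\tau.\tag{8}$$

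**Step 3: the error created at one time.** A stored margin passes through fewer than $H$ parent-child steps after it is read. By Lemma 2(a), each step moves the true margin by at most $\delta$ times the stored scale. Including rounding,
$$|u_{t,j}-\bar u_{t,j}|\le H\delta\,s_{t,j}.\tag{9}$$
Throughout this interval around $\bar u_{t,j}$, Lemma 1(b) gives $f_j''=(1+O(H\delta))/s_{t,j}^2$.

Suppose $\tau$ is not a power of two. Then $\rho(w_\tau,w_{\tau^-})\le4\sqrt{E_\tau}+4\sqrt{E_{\tau^-}}$. By (9), Lemma 1(c) and Lemma 2(a),
$$\sum_j\min\{1,b_{\tau,j}^2\}\lesssim\mathcal E_\tau,\qquad|J_\tau|\lesssim\mathcal E_\tau/\delta^2.\tag{10}$$

For every $\tau$, define
$$\nu_{\tau,j}=\begin{cases}s_{\tau,j}\,e_{\tau,j},&j\in J_\tau,\\ s_{\tau,j}(e_{\tau,j}-e_{\tau^-,j}),&j\notin J_\tau.\end{cases}$$
In the first case only rounding contributes, and $|\nu_{\tau,j}|\le\delta^2/n$. In the second, the mean value theorem gives $\nu_{\tau,j}=\hat b_{\tau,j}-b_{\tau,j}+O(H\delta|b_{\tau,j}|)$.

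Let $\gamma'_\tau$ be $\gamma_\tau$ with the entries in $J_\tau$ set to zero, and take $\sigma_\tau\gamma'_\tau=0$ at exact updates. Lemma 2 and (10) show that
$$\nu_\tau=\sigma_\tau\gamma'_\tau+\zeta'_\tau,\qquad\|\nu_\tau\|_\infty\lesssim\delta^2\Lambda,\qquad\|\zeta'_\tau\|\lesssim\delta\Lambda(1+\sqrt{\mathcal E_\tau}).\tag{11}$$

Call $t\in W_\tau$ *live for $(\tau,j)$* if there is no $\tau'\in W_\tau\setminus\{\tau\}$ with $t\in W_{\tau'}$ and $j\in J_{\tau'}$. Unrolling the recursion, $e_{t,j}$ is the sum of $\nu_{\tau,j}/s_{\tau,j}$ over those $\tau$ for which $t$ is live. With $A_{\tau,j}(\beta)=\mathbf x_j^T(\beta-w_\tau)/s_{\tau,j}$, we obtain
$$\mathrm{Err}=\sum_\tau\sum_j\nu_{\tau,j}\sum_{t\text{ live for }(\tau,j)}\mathcal D_tA_{\tau,j}.\tag{12}$$

**Step 4: clipping.** Put $c_\tau=\operatorname{clip}(A_\tau)$. If $t$ is live for $(\tau,j)$, then $|A_{\tau,j}(w_t)|\le1/2$ and $s_j(u_{t,j})\le2s_{\tau,j}$. Whenever $|A_{\tau,j}(\beta)|>1$, it follows that
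$$\frac{|\mathbf x_j^T(\beta-w_t)|}{s_j(u_{t,j})}\ge\frac{|A_{\tau,j}(\beta)|}4>\frac14 .$$
Lemma 1(c) therefore gives $|A_{\tau,j}(\beta)-c_{\tau,j}(\beta)|\le64D_j(\beta;w_t)$ for every $\beta$. By (3), the sum of $|\mathcal D_t(A_{\tau,j}-c_{\tau,j})|$ over such $j$ is at most $64E_t$. So replacing $A$ by $c$ in (12) changes the sum by $O(\delta^2\Lambda H\mathcal E)$.

**Step 5: restoring the other times.** On the interval $|u-u_{\tau,j}|\le s_{\tau,j}$, we have $s_j(u)\le3s_{\tau,j}$ by (9). Outside it, $c_{\tau,j}$ is locally constant. Hence
$$\|c_\tau(\beta)-c_\tau(\beta')\|\le3\rho(\beta,\beta').\tag{13}$$
Since $\pi_{\tau'}$ has total mass zero, (8), (13) and the Cauchy–Schwarz inequality give, for all $\tau,\tau'$,
$$\Big\|\int c_\tau\,d\pi_{\tau'}\Big\|\lesssim H^{3/2}\sqrt{\mathcal E_{\tau'}}.\tag{14}$$

The times in $W_\tau$ that are not live for $(\tau,j)$ form a disjoint union of windows $W_{\tau'}$ with $j\in J_{\tau'}$. Each such $\tau'$ is a proper descendant of $\tau$, so it is not a power of two. By (4), (10), (11) and (14), including these times changes the clipped sum by at most
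$$\sum_\tau\sum_{\tau'\in W_\tau\setminus\{\tau\}}\|\nu_\tau\|_\infty\sqrt{|J_{\tau'}|}\,\Big\|\int c_\tau\,d\pi_{\tau'}\Big\|\lesssim\delta\Lambda H^{7/2}\mathcal E.$$

**Step 6: whole windows.** It remains to bound $\sum_\tau\langle\nu_\tau,\int c_\tau\,d\pi_\tau\rangle$. By (4), (11) and (14), the vectors $\zeta'_\tau$ contribute
$$O\big(\delta\Lambda H^{3/2}(T+H\mathcal E)\big).$$

For the Gaussian part, apply Lemma 3 with $h=\beta-w_\tau$ and integrate against $|\pi_\tau|$. This is allowed although the iterates depend on $\gamma_\tau$, because the lemma holds for all $h$. Using $c_\tau(w_\tau)=0$, (8) and (13),
$$\Big|\Big\langle\sigma_\tau\gamma'_\tau,\int c_\tau\,d\pi_\tau\Big\rangle\Big|\lesssim\delta^2\Lambda\Big[H\Big(1+\frac{2^{v(\tau)}N}{\sqrt L}\Big)+H^2\mathcal E_\tau\Big].$$
Now $\sum_\tau2^{v(\tau)}=HT/2$ and $T\le TN/\sqrt L\lesssim HN/\sqrt\mu$. The Gaussian parts therefore total $O(\delta^2\Lambda H^3(N/\sqrt\mu+\mathcal E))$. Adding Steps 4–6 and using $H\lesssim\Lambda$ proves the lemma. ∎

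### D. Proofs of the propositions

*Proof of Proposition 1.* For large $C_1$, Lemma 5 gives $|\mathrm{Err}|\le(\mathcal E+Q)/2$. Lemma 4 then gives
$$8H(\varphi(\bar\beta)-\varphi^*)+\mathcal E/2\le3HQ.\tag{15}$$
So the epoch reduces the gap bound from $Q$ to $3Q/8\le Q/2$. Induction over the epochs gives the objective bound, and Assumption 3 gives the distance bound. Each epoch has $T-1=O(\sqrt\kappa\log2\kappa)$ iterations. ∎

*Proof of Proposition 2.* An epoch has $H$ exact updates, which cost $Hn$ numbers per machine. Any other iteration $\tau$ uses $O(\Lambda)$ rounds and $O(k\Lambda/\delta^2)$ numbers, including Line 6, where $k$ is the final value in Algorithm 1. Lemma 2(b) and (10) give $k\lesssim1+\mathcal E_\tau/\delta^2$. By (15), $\mathcal E\le6HQ$. Using (4), the epoch costs
$$O\big(Hn+\Lambda\delta^{-2}T+\Lambda\delta^{-4}H^2Q\big)=\tilde O(n+N/\sqrt\mu)$$
numbers per machine. There are $O(\Lambda)$ epochs.

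It remains to bound the length of these numbers. The chain of parents gives $\|z_t-z_0\|^2\le2H\mathcal E/\lambda\lesssim H^2Q/\mu$. Each $w_t$ is a convex combination of the points $z_k$, and $\|z_0\|^2\le8Q\Delta_0/(\epsilon\mu)$. Hence
$$\|\mathbf X^{[i]}w_t^{[i]}\|\le\sqrt L\|w_t\|\le e^{O(\Lambda)}.$$
The stored scales are at least $1/\sqrt2$. The sketch coefficients are at most $e^{O(\Lambda)}$ with high probability, which we include in the common event. Every transmitted number thus has $O(\Lambda)$ bits. ∎

## IV. Examples

The comparisons below are between proved bounds. We report no experiments.

### A. Logistic regression on normalized data

Let $\|\mathbf a_j\|=1$, $y_j=\pm1$, $d\le n$, $0<\mu\le1$ and $\alpha\ge0$. Consider
$$\frac1n\sum_j\log(1+e^{-y_j\mathbf a_j^T\beta})+\frac\mu2\|\beta\|^2+\alpha\|\beta\|_1.$$
With $\mathbf x_j=\mathbf a_j/\sqrt n$, the assumptions hold for $L=1$, $N=\sqrt d$ and $\Delta_0=\log2$. Table I lists the resulting costs.

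TABLE I. Communication per machine, up to logarithmic factors

| Method | Bound | At $n=d^{3/2}$, $\mu=d^{-2}$ |
|---|---|---|
| Lazy gradients [1] | $n/\mu$ | $d^{7/2}$ |
| Acceleration [3], [5] | $n/\sqrt\mu$ | $d^{5/2}$ |
| Accelerated sampling [6], [8] | $n+\sqrt{n/\mu}$ | $d^{7/4}$ |
| Proposition 2 | $n+\sqrt{d/\mu}$ | $d^{3/2}$ |

In the last column, our entire run costs polynomially less than sending one $d\times d$ matrix. If a bound $\|\mathbf X\|_*=O(1)$ is known, the cost falls to $\tilde O(n+1/\sqrt\mu)$ in every dimension.

### B. No growth condition

The analysis of $\mu=0$ was left open in [1]. Keep Assumptions 1 and 2 and the bound $\Delta_0$, and suppose some minimizer has norm at most a known number $D_0$. Add $\epsilon\|\beta\|^2/(2D_0^2)$ to the penalty and solve to accuracy $\epsilon/2$. The propositions apply with $\mu=\epsilon/D_0^2$, after enlarging $L$ and $N$ if necessary. They give an $\epsilon$-optimal point of the original problem with $\tilde O(n+ND_0/\sqrt\epsilon)$ bits per machine.

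### C. The term $n$ is necessary

A standard reduction shows this at inverse polynomial accuracy. Give two machines vectors $q_1,q_2\in\{0,1\}^{n-2}$, and put $\alpha=1/(4n)$. Let $\mathbf X$ consist of $I_2$ stacked above $\alpha[q_1\ q_2]$. Take least squares with no penalty and response $(1,0,\dots,0)^T$. Then $\mu=1$, and $L$ and $N$ are bounded by constants.

Expanding $(\mathbf X^T\mathbf X)^{-1}$ to first order gives
$$|\beta_2^*+\alpha^2\langle q_1,q_2\rangle|\le4n^2\alpha^4=\alpha^2/4.$$
A point with gap below $\alpha^4/32$ lies within distance less than $\alpha^2/4$ of $\beta^*$, so it determines $\langle q_1,q_2\rangle$. Computing this inner product modulo 2 needs $\Omega(n)$ bits, even with shared randomness [20]. At such accuracies, the worst-case cost over problems with $N/\sqrt\mu=O(n)$ is therefore $n$ up to logarithmic factors.

## V. Conclusion

For smooth convex losses of linear predictors, separable convex penalties and quadratic growth, learning from feature partitioned data is possible with $\tilde O(n+\|\mathbf X\|_*/\sqrt\mu)$ bits per machine in $\tilde O(\sqrt\kappa)$ rounds. The protocol needs shared randomness, shared labels and known problem constants, and we have not optimized its logarithmic factors. We have not shown that the nuclear-norm term is necessary when it exceeds $n$.
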